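\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sd}{\mathsf{d}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\Diff}{\mathrm{D}}
\newcommand{\Ind}[1]{\mathbf{1}_{#1}}
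\newcommand{\Lg}{\operatorname{Lg}}
\newcommand{\uY}{\underline{Y}}

\begin{document}

\title[Spontaneous common Poissonian noise]{Mean-Field Games with spontaneous common Poissonian noise: a construction from independent Brownian motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a Mean-Field Game with common Poissonian noise, the population receives shocks at a rate that depends on its own distribution. We show that these shocks need not be present in the finite game. We start from a Mean-Field Game with quadratic control cost and convex state costs with bounded Lipschitz gradients. Its common noise has symmetric marks $\pm1$, is stopped when their sum reaches a prescribed level, and has an arbitrary smooth intensity, bounded above and away from zero, which depends on finitely many moments of the population. By adding state coordinates and extending the horizon, we construct a symmetric $n$-player game whose data do not depend on $n$ and which is driven only by independent, non-degenerate Brownian motions. It has a unique open-loop Nash equilibrium, and every limit point of these equilibria is a weak equilibrium of the given game, with the given intensity. In particular, the average equilibrium action in a smooth game without common noise can converge to a stopped compound Poisson process.
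\end{abstract}

\maketitle

\section{Introduction}

The theory of \textit{Mean-Field Games} (MFGs), which goes back to Lasry \& Lions \cite{LL} and Huang, Malham\'e \& Caines \cite{HMC}, describes the equilibria of a large symmetric population by a flow of probability measures. When each player is exposed only to an individual noise, the law of large numbers suggests that this flow is deterministic. Randomness at the level of the population is therefore usually written into the model, in the form of a \textit{common noise} \cite{CDL}.

Crashes, panics and changes of regime call for a discontinuous common noise. Games with common jumps are studied in \cite{BLL} and \cite{NS}, among other works. Our starting point is the model of Hern\'andez-Hern\'andez \& Ricalde-Guerrero \cite{HR}, \cite{HR2}, in which the common noise is a marked Poisson process whose intensity is a function of the population. It is motivated there as the limit of $n$-player games that already contain the common shocks, and the intensity is a primitive. However, the events that such a model is meant to describe often have no visible external cause. The dependence of their rate on the population suggests that the population itself produces them.

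For particles with a fixed Lipschitz mean-field interaction, propagation of chaos rules this out. Other kinds of interaction do create aggregate noise: a common Brownian motion appears when the particles give each other kicks of size $n^{-1/2}$ (\cite{ELL}, \cite{BL}), and common jumps are obtained from independent shocks in the contagion model \cite{contagion}. For games the situation is less clear. Lacker \cite{Lacker} and Fischer \cite{Fischer} showed that limits of open-loop Nash equilibria are equilibria in a weak sense, and these may be random even without common noise. Conversely, weak equilibria are limits of \textit{approximate} Nash equilibria \cite{Lacker}, but this does not say which of them come from \textit{exact} ones. In the non-monotone models for which the exact equilibria are analyzed in \cite{CDFP}, \cite{DF} and \cite{NST}, the limit is a deterministic equilibrium or a mixture of such. Nothing random happens there after the initial time.

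This leads to the question addressed in this paper: \textit{Can the exact Nash equilibria of a fixed smooth game, driven only by independent Brownian motions, create a common Poissonian noise in the limit, and which intensities can be obtained in this way?}

We prove that they can, and that the intensity can be prescribed (Theorem \ref{Thm:Main}). The noise that we obtain has symmetric marks $\pm1$ and runs until their sum reaches $\pm K$, for any given $K$. Its intensity can be any smooth function, bounded above and away from zero, of time, of finitely many moments of the population, of the sum of the past marks, and of the time integral of that sum. Given a MFG driven by this noise, with quadratic control cost and convex state costs having bounded Lipschitz gradients, we add $2K+1$ coordinates to the state of each player and three units of time to the horizon. The resulting $n$-player game has no common noise, no jumps, and data independent of $n$. It has exactly one open-loop Nash equilibrium, and all limit points of these equilibria are weak equilibria of the given MFG. Thus every stopping time of the finite game is predictable, while the limiting population changes its behaviour at totally inaccessible times. In the language of economics, the shocks are sunspots \cite{CS}, and here the players have no other equilibrium to coordinate on. We know of no earlier example of this phenomenon. The games are built for the purpose, and we do not claim that it is generic.

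As in Delarue \& Foguen Tchuendom \cite{DF}, we compare an empirical mean of the game with a scalar conservation law of viscosity $1/n$. The new ingredient is a flux for which the standing shock splits into plateaus of width $n^{-2/3}$. Each plateau traps the empirical mean for a time of order one, and each escape is seen macroscopically as a jump. The widths of the plateaus are stored in the state of the population, which allows the escape rate to follow an endogenous intensity. The exponents are the same as for fronts with a cutoff \cite{BD} and for branching Brownian motion in a strip \cite{BBS}, and the rate is identified through a speed measure, in the spirit of Stone \cite{Stone}. No result from these three papers is used.

Section \ref{Sec:Notation} fixes the notation and describes the noise. In Section \ref{Sec:Heur} we define the Mean-Field Game and explain the mechanism informally. The $n$-player game is constructed in Section \ref{Sec:Game}, which also contains the main estimates. The convergence theorem is proved in Section \ref{Sec:Limit}, and two applications are given in Section \ref{Sec:Examples}.

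\section{Basic notation and preliminaries}
\label{Sec:Notation}

We write $\Pp_p(E)$ for the probability measures on $E$ with a finite moment of order $p$, endowed with the Wasserstein distance $W_p$, and $\nu(\phi)$ for the integral of $\phi$ against $\nu$. The space $\mathrm{C}_b^\infty$ consists of the smooth functions that are bounded together with each of their derivatives.

A horizon $T>0$ and an integer $K\geq1$ are fixed throughout, and
\begin{align*}
    T_j&:=T+j\quad(j=1,2,3), & \KK&:=\{k\in\ZZ:|k|<K\}, & \sd(q)&:=\operatorname{dist}(q,\KK).
\end{align*}
A vector $\Lambda\in\RR^\KK$ is extended by $\Lambda_{\pm K}=0$, and we put
\begin{align*}
    (\sA\Lambda)_k&:=2\Lambda_k-\Lambda_{k-1}-\Lambda_{k+1},
    &
    \Cc&:=\{\Lambda\in\RR^\KK:(\sA\Lambda)_k>0\mbox{ for all }k\in\KK\}.
\end{align*}
The matrix $\sA$ is invertible. The open convex cone $\Cc$ consists of strictly concave sequences, so its elements have positive entries.

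\subsubsection*{Stochastic processes}
For an It\^o process $R$ we denote its drift by $\dot R$ and its quadratic variation by $\langle R\rangle$ (the trace, if $R$ is a vector). Two such processes are \emph{orthogonal} if their covariation vanishes. If $R$ is real, $|R|\leq C$ and $\EE\int_0^T|\dot R_t|\diff t\leq C$, then Tanaka's formula bounds the expectation of its local times by $3C$. Hence, for Borel $F\geq0$,
\begin{align}
    \label{Eq:Occupation}
    \EE\int_0^TF(R_t)\diff\langle R\rangle_t\leq 3C\int_\RR F(q)\diff q.
\end{align}
We write $\FF'\hookrightarrow\FF$ if $\FF'\subset\FF$ and every $\FF'$-martingale is an $\FF$-martingale.

By Meyer \& Zheng \cite{MZ}, a uniformly bounded sequence of martingales is tight in $L^2([0,T])$, and its limit laws are carried by c\`adl\`ag paths. We also use the following special case of a theorem of Delarue.

\begin{theorem}[\cite{Delarue}]
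\label{Thm:Delarue}
Let $\mathsf b(t,x,y)$ and $\mathsf f(t,x,y)$ be continuous, Lipschitz in $(x,y)$ uniformly in $t$, and bounded by $C(1+|y|)$. Let $\mathsf g$ be bounded and Lipschitz. Then, in any dimensions and for every square-integrable initial condition at time $t_0$, the system
\begin{align*}
    \diff X_t&=\mathsf b(t,X_t,Y_t)\diff t+\sqrt2\diff W_t,
    &
    Y_t&=\EE\Big[\mathsf g(X_{t_1})+\int_t^{t_1}\mathsf f(s,X_s,Y_s)\diff s\,\Big|\,\Ff_t\Big]
\end{align*}
has a unique square-integrable solution on $[t_0,t_1]$. Moreover, $Y_{t_0}$ is a bounded Lipschitz function of $X_{t_0}$, and this function depends only on the coefficients.
\end{theorem}

\subsubsection*{Admissibility}
Let $Q$ be the uniform distribution on the set of marks $\mathbf R=\{-1,1\}$. To a point process $\eta$ on $(0,T]\times\mathbf R$ we associate the \emph{regime} $S$ and the \emph{accumulated regime} $\rho$:
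\begin{align*}
    S_t&:=\int_{(0,t]\times\mathbf R}r\,\eta(\mathrm ds,\mathrm dr),
    &
    \rho_t&:=\int_0^tS_s\diff s.
\end{align*}
Let $\nu_0\in\Pp_2(\RR^d)$, and let $\lambda:[0,T]\times\Pp_1(\RR^d)\times\RR\times\KK\to(0,\infty)$. The next definition is adapted from \cite{HR}.

\begin{definition}
\label{Def:Set-up}
An \emph{admissible set-up} is a filtered probability space $(\Omega,\Ff,\FF,\PP)$, with a subfiltration $\FF^0$ and a tuple $(X_0,W,\mu,\eta)$, such that
\begin{enumerate}
    \item $\mu$ is a continuous $\Pp_1(\RR^d)$-valued process, and $\mu$ and $\eta$ are $\FF^0$-adapted;
    \item $\eta$ has the $\FF$-intensity kernel
    \begin{align}
        \label{Eq:Kernel}
        \lambda(t,\mu_t,\rho_t,S_{t-})\,\Ind{\{|S_{t-}|<K\}}\,Q(\mathrm dr);
    \end{align}
    \item $X_0$ is $\Ff_0$-measurable with law $\nu_0$, $W$ is a $d$-dimensional $\FF$-Brownian motion, and $(X_0,W)$ is independent of $\Ff^0_T$;
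    \item $\FF^0\vee\FF^{X_0,W}\hookrightarrow\FF$.
\end{enumerate}
\end{definition}

The indicator in \eqref{Eq:Kernel} does not affect the first $K$ shocks.

\section{Heuristic derivation of the common noise}
\label{Sec:Heur}

We first describe the game that is to appear in the limit. On an admissible set-up, a representative player chooses a square-integrable, $\FF$-progressive control $\alpha$. Its state is $X_t=X_0+\int_0^t\alpha_s\diff s+\sqrt2W_t$, and its cost is
\begin{align}
    \label{Eq:MFG-cost}
    J(\alpha):=\EE\Big[\int_0^T\Big\{\frac12|\alpha_t|^2+f(t,\mu_t,\rho_t,S_t,X_t)\Big\}\diff t+g(\mu_T,\rho_T,X_T)\Big].
\end{align}

\begin{definition}
\label{Def:MFE}
A \emph{Mean-Field Equilibrium} (MFE) is an admissible set-up together with a minimizer of $J$ whose state satisfies $\mu_t=\operatorname{Law}(X_t\mid\Ff_T^0)$ for all $t\in[0,T]$.
\end{definition}

This is a weak notion of equilibrium, as in \cite{CDL}, since $\FF^0$ may be larger than the filtration of $\eta$. Common jumps in the state are covered by a change of variables; see Section \ref{Sec:Jumps}.

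The rest of this section is informal and is not used in the proofs. Put
\begin{align*}
    \epsilon&:=1/n, & h&:=\epsilon^{2/3}.
\end{align*}
Suppose that $n$ players accumulate an asset whose final price is $G(\bar x)$, where $\bar x$ is an empirical mean and $G$ increases from $-K$ to $K$. They all act on the forecast $Y_t$ of that price. Suppose also that their actions give $\bar x$ the drift $b(t,Y_t)$. If $Y_t=u(t,\bar x_t)$, then $\partial_tu+b(t,u)\partial_xu+\epsilon\partial_x^2u=0$. Let $\chi(t,\cdot)$ be the inverse of $u(t,\cdot)$, and let $v=\epsilon/\partial_q\chi$. The equation becomes
\begin{align}
    \label{Eq:Hodograph}
    \partial_t\chi=b+\partial_qv,\qquad\mbox{while}\qquad \diff t=\frac{\epsilon}{2v(t,Y_t)^2}\diff\langle Y\rangle_t.
\end{align}

Now take $b=-\partial_q\mathcal V$, where $\mathcal V\geq0$ vanishes at the integers and $\mathcal V\approx a_k(q-k)^2$ near $k\in\KK$. We try $v=\mathcal V+h\gamma$, with $\gamma$ the linear interpolation of positive numbers $\gamma_k$. Then $\chi$ increases by $h\ell_k$ across $k$, where $\ell_k=\pi(a_k\gamma_k)^{-1/2}$, and it is almost constant between integers. In other words, $u$ is a staircase with steps of width $h\ell_k$. Write $\chi\approx h(\Psi_j-\Psi_{j+1})$ on $(j,j+1)$. The first equation in \eqref{Eq:Hodograph} holds if $\dot\Psi=-\gamma$. In the second, the measure $\epsilon\diff q/(2v^2)$ concentrates on $\KK$, with masses $\ell_k/(4\gamma_k)$. So $Y$ should behave like a symmetric random walk that leaves $k$ at a rate $\lambda_k$, where
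\begin{align}
    \label{Eq:Heuristic}
    \ell&=\sA\Psi, & \dot\Psi&=-\gamma, & a_k\gamma_k\ell_k^2&=\pi^2, & \lambda_k&=4\gamma_k/\ell_k.
\end{align}

The number $n$ has disappeared from these relations, and they can be read backwards. Given the rates, $\Psi$ solves the linear equation $\dot\Psi_k=-\lambda_k(\sA\Psi)_k/4$ forward in time, and this determines the curvatures $a_k$. The population can solve this equation along the way, in additional state coordinates. It remains to connect the staircase to a terminal condition that does not depend on $n$. We close the steps on $[T,T_1]$, deform the equation into Burgers' equation on $[T_1,T_2]$, and use $[T_2,T_3]$ to join its standing shock to a smooth $G$.

\section{The $n$-player game}
\label{Sec:Game}

\subsection{Hamiltonian system: Definitions and Assumptions}

The following hypotheses on the Mean-Field Game are in force from now on.

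\begin{assumptions}
\label{Assumptions}
\hfill
\begin{enumerate}
    \renewcommand{\labelenumi}{(C\theenumi)}
    \item \emph{On the intensity.} For $k\in\KK$ we have $\lambda(t,\nu,\rho,k)=\lambda_k(t,\nu(\phi),\rho)$, where $\phi\in\mathrm C_b^\infty(\RR^d;\RR^l)$, $\lambda_k\in\mathrm C_b^\infty(\RR\times\RR^l\times\RR)$ and $\inf\lambda_k>0$.
    \item \emph{On the costs.} The functions $f(t,\nu,\rho,k,x)$, $|k|\leq K$, and $g(\nu,\rho,x)$ are continuous, bounded at $x=0$, and convex and differentiable in $x$. Their gradients $\Diff f$ and $\Diff g$ in $x$ are bounded, continuous, and Lipschitz in $(\nu,\rho,x)\in\Pp_1(\RR^d)\times\RR\times\RR^d$, uniformly in $t$.
\end{enumerate}
\end{assumptions}

We extend $f$ to real $k$ by linear interpolation, and as a constant in $k$ beyond $\pm K$. The auxiliary data are functions of $t\in[0,T_3]$ and of $z=(\nu(\phi),\rho,\Lambda)\in\RR^l\times\RR\times\RR^\KK$. Fix a smooth non-increasing function $\theta$ with $\theta=1$ on $(-\infty,0]$, $\theta<1$ on $(0,\infty)$ and $\theta=0$ on $[1/2,\infty)$.

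\subsubsection*{The memory}
Let $\Lambda^\circ:=(K^2-k^2)_{k\in\KK}$. For measurable functions $l_k:[0,T]\to[0,\sup\lambda_k]$, consider
\begin{align}
    \label{Eq:ODE}
    \dot\Lambda_k=\frac{\Lambda_k}{3(T_1-t)}-\frac{l_k(t)}4(\sA\Lambda)_k,\qquad\Lambda(0)=\Lambda^\circ.
\end{align}
The vector $\sA\Lambda$ starts from $(2,\dots,2)$. It solves a linear system with bounded coefficients that are non-negative off the diagonal. Hence all solutions of \eqref{Eq:ODE} stay in one compact set $\Cc_0\subset\Cc$. Choose $\varsigma\in\mathrm C_c^\infty(\Cc;[0,1])$ equal to $1$ near $\Cc_0$. Choose a smooth map $\psi:\RR^\KK\to\Cc$ that is the identity near the support of $\varsigma$ and is constant outside a compact set; this is possible because $\Cc$ is convex. With $\hat\varsigma:=\theta(t-T)\varsigma(\Lambda)$, define
\begin{align*}
    m_k(t,z):=\hat\varsigma\,\Big(\frac{\Lambda_k}{3(T_1-t)}-\frac{\lambda_k}4(\sA\Lambda)_k\Big),
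\end{align*}
which is understood to be zero for $t\geq T+1/2$.

\subsubsection*{The staircase}
For $t<T_1$ and a constant $\kappa_0\in(0,1)$ chosen below, let
\begin{align}
    \label{Eq:Geometry}
    \Psi&:=\frac{(T_1-t)^{1/3}}{\kappa_0}\psi(\Lambda),
    &\ell&:=\sA\Psi,
    &\gamma&:=-(\partial_t+m\cdot\Diff_\Lambda)\Psi,
    &a_k&:=\frac{\pi^2}{\gamma_k\ell_k^2}.
\end{align}
Differentiating, we find
\begin{align}
    \label{Eq:gamma}
    \gamma_k=(1-\hat\varsigma)\frac{\Psi_k}{3(T_1-t)}+\hat\varsigma\,\frac{\lambda_k\ell_k}4.
\end{align}
Thus $(T_1-t)^{2/3}\gamma_k$ and $a_k$ lie between two positive constants. For $T+1/2\leq t<T_1$ we have $a_k=3\pi^2\kappa_0^3/(\psi_k(\sA\psi)_k^2)$. For $t\geq T_1$ we define $a_k$ as this expression multiplied by $\theta(t-T_1-1/2)$. Then $\kappa_0^{-3}a$ belongs to $\mathrm C_b^\infty$ and does not depend on $\kappa_0$.

\subsubsection*{The Hamiltonian}
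Choose $V,V_*\in\mathrm C_c^\infty(\RR)$ such that, on $[-K,K]$, $V_*(q)=(K^2-q^2)/2$ and $V$ is non-negative and vanishes exactly at the integers, with
\begin{align*}
    V'(\pm K)\neq0,\qquad V''(k)=2\quad(k\in\KK).
\end{align*}
Using a smooth partition of unity, write $V=\sum_{k\in\KK}V_k$, with $0\leq V_k\leq V$ on $[-K,K]$ and $V_k=V$ near $k$. Put
\begin{align*}
    \kappa(t)&:=\kappa_0\big(1-\theta(t-T_1)\big),
    &
    b(t,z,q)&:=-\sum_{k\in\KK}a_k(t,z)V_k'(q)-\kappa(t)V_*'(q).
\end{align*}
For $y=(y_1,y_2,y_3)$ and $\beta$ in $\RR\times\RR\times\RR^\KK$, define
\begin{align*}
    H(t,z,y)&:=\frac12|y|^2+b(t,z,y_2)\sin y_1+m(t,z)\cdot y_3,
    \\
    L(t,z,\beta)&:=\sup_y\{\beta\cdot y-H(t,z,y)\}.
\end{align*}
We fix $\kappa_0$ so small that $\frac12\mathrm{Id}\leq\Diff_y^2H\leq2\,\mathrm{Id}$. Then $L$ is smooth and uniformly convex in $\beta$. Finally, let $G$ be smooth, odd and non-decreasing, with $G=K$ on $[\kappa_0K/4,\infty)$. None of these objects depends on $n$.

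\subsubsection*{The game}
Let $n\geq2$. For $1\leq i\leq n$, let $X_0^i$ have law $\nu_0$, and let $W^i$ and $\widetilde W^i$ be Brownian motions of dimensions $d$ and $2K+1$. All of them are independent, and in this section $\FF$ is the augmented filtration that they generate. Player $i$ chooses a square-integrable, $\FF$-progressive control $(\alpha^i,\beta^i)$ on $[0,T_3]$, and has the state
\begin{align}
    \label{Eq:Dynamics}
    \begin{split}
    X^i_t&=X_0^i+\int_0^t\alpha^i_s\diff s+\sqrt2\,W^i_t,
    \\
    (x^i_t,\rho^i_t,\Lambda^i_t)&=(0,0,\Lambda^\circ)+\int_0^t\beta_s^i\diff s+\sqrt2\,\widetilde W_t^i.
    \end{split}
\end{align}
We denote by $S^i$ the second component of $\beta^i$, that is, the drift of $\rho^i$. A bar denotes the average over the players, $\bar\mu_t$ is the empirical measure of the $X_t^i$, and $\bar z:=(\bar\mu(\phi),\bar\rho,\bar\Lambda)$. A superscript $-i$ means that player $i$ is left out of the average. The cost of player $i$ is
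\begin{align}
    \label{Eq:Cost}
    \begin{split}
    J^i:=\EE\Big[&\int_0^Tf(t,\bar\mu_t^{-i},\bar\rho_t^{-i},\bar S_t^{-i},X_t^i)\diff t+g(\bar\mu_T^{-i},\bar\rho_T^{-i},X_T^i)
    \\
    &+\int_0^{T_3}\Big\{\frac12|\alpha_t^i|^2+L(t,\bar z_t^{-i},\beta_t^i)\Big\}\diff t-\rho^i_{T_3}\,G(\bar x_{T_3}^{-i})\Big].
    \end{split}
\end{align}
An \emph{open-loop Nash equilibrium} is a family of controls in which each $(\alpha^i,\beta^i)$ minimizes $J^i$ when the other control processes are kept fixed. Controls that agree $\mathrm d\PP\otimes\mathrm dt$-a.e.\ are identified. If $f$ does not depend on the regime, the players interact only through their states.

\begin{proposition}
\label{Prop:Nash}
The game \eqref{Eq:Dynamics}--\eqref{Eq:Cost} has a unique open-loop Nash equilibrium. It is characterized by
\begin{align}
    \label{Eq:FOC-beta}
    \beta_t^i&=\big(b(t,\bar z_t^{-i},Y_t^i),\,Y_t^i,\,m(t,\bar z_t^{-i})\big),
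    \qquad Y_t^i:=\EE\big[G(\bar x_{T_3}^{-i})\,\big|\,\Ff_t\big],
    \\
    \label{Eq:FOC-alpha}
    \alpha_t^i&=-\EE\Big[\Diff g+\int_t^T\Diff f\diff s\,\Big|\,\Ff_t\Big]\Ind{\{t\leq T\}},
\end{align}
where $\Diff f$ and $\Diff g$ have the same arguments as in \eqref{Eq:Cost}. In particular, the controls are bounded uniformly in $n$.
\end{proposition}

\begin{proof}
The quantities with superscript $-i$ do not depend on the control of player $i$. The part of $J^i$ that involves $\beta^i$ equals $\EE\int_0^{T_3}\{L(t,\bar z_t^{-i},\beta_t^i)-Y_t^iS_t^i\}\diff t$. Its only minimizer is $\Diff_yH(t,\bar z_t^{-i},(0,Y_t^i,0))$, which is \eqref{Eq:FOC-beta}. The part that involves $\alpha^i$ is convex and G\^ateaux differentiable, and \eqref{Eq:FOC-alpha} says that its derivative vanishes.

Nash equilibria are therefore the solutions of the forward-backward system \eqref{Eq:Dynamics}, \eqref{Eq:FOC-beta}, \eqref{Eq:FOC-alpha}. On $[T,T_3]$, Theorem \ref{Thm:Delarue} applies and expresses $(Y^i_T)_i$ as a bounded Lipschitz function of the states at time $T$. With this terminal condition, it applies again on $[0,T]$ to the backward variables $(\alpha^i,Y^i)_i$.
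\end{proof}

\subsection{A priori estimates}

In the rest of this section the players use their equilibrium controls. The positive constants $c$ and $C$ depend only on the data, and $C_\delta$ may also depend on a parameter $\delta$. Terms $o(\cdot)$ refer to $n\to\infty$ with $\delta$ fixed. They are deterministic and uniform in all other variables. Define
\begin{align*}
    Y_t&:=\EE[G(\bar x_{T_3})\mid\Ff_t],
    &
    \Xi_t&:=\Big(1+\frac1n\sum_{i=1}^n|\widehat W_t^i|^2\Big)^{1/2},
    &
    \widehat W^i&:=\widetilde W^i-\frac1n\sum_{j=1}^n\widetilde W^j.
\end{align*}
The process $Y$ is a continuous martingale with values in $[-K,K]$. Let
\begin{align*}
    \tau:=T\wedge\inf\{t:\Xi_t^2\geq2+(2K+1)T\mbox{ or }\varsigma(\bar\Lambda_t)<1\}.
\end{align*}

\begin{lemma}
\label{Lemma:Averages}
We have
\begin{align}
    \label{Eq:Averages}
    |\bar S_t-Y_t|+|\dot{\bar x}_t-b(t,\bar z_t,Y_t)|+|\dot{\bar\Lambda}_t-m(t,\bar z_t)|\leq C\epsilon\,\Xi_t.
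\end{align}
The processes $\bar x$, $\bar z$ and $\Xi$ are pairwise orthogonal, and
\begin{align*}
    \diff\langle\bar x\rangle_t&=2\epsilon\diff t,
    &\diff\langle\bar z\rangle_t+\diff\langle\Xi\rangle_t&\leq C\epsilon\diff t,
    &|\dot{\bar z}|&\leq C,
    &\dot\Xi&\leq K+\tfrac12.
\end{align*}
Moreover, $\PP[\tau<T]\to0$.
\end{lemma}

\begin{proof}
The controls and $\phi$ are bounded, so
\begin{align*}
    |\bar x_t^{-i}-\bar x_t|+|\bar z_t^{-i}-\bar z_t|\leq C\epsilon(1+|\widehat W_t^i|).
\end{align*}
Taking conditional expectations of this bound at time $T_3$ gives the same bound for $|Y_t^i-Y_t|$. Averaging \eqref{Eq:FOC-beta} then gives \eqref{Eq:Averages}.

The process $\bar x$ is driven by the first component of $\sum_i\widetilde W^i$. The process $\bar z$ is driven by the other components and by the $W^i$, and $\Xi$ is driven by the $\widehat W^i$. This gives the orthogonality. The process $\Xi^2$ has drift $(2K+1)(1-\epsilon)$, and $\diff\langle\Xi^2\rangle_t=4\epsilon(\Xi_t^2-1)\diff t$. The remaining bounds follow from It\^o's formula, and $\sup_{t\leq T}\Xi_t^2<2+(2K+1)T$ with probability tending to one.

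On $[0,\tau]$, the process $\bar\Lambda$ solves the integral form of \eqref{Eq:ODE}, with $l_k(t)=\lambda(t,\bar\mu_t,\bar\rho_t,k)$, up to an error that tends to zero uniformly in probability. By Gronwall's inequality, so does its distance to $\Cc_0$. Since $\varsigma=1$ near $\Cc_0$, we obtain $\PP[\tau<T]\to0$.
\end{proof}

The errors in \eqref{Eq:Averages} are of smaller order than $h$, which makes it possible to resolve the staircase. For $p=(a,\gamma)\in(0,\infty)^\KK\times(0,\infty)^\KK$, put $\ell_k=\pi(a_k\gamma_k)^{-1/2}$ and $\Psi=\sA^{-1}\ell$, in agreement with \eqref{Eq:Geometry}. Define
\begin{align}
    \label{Eq:Sigma}
    \Sigma(q;p):=\sum_{k\in\KK}\ell_k\Big\{\frac k{2K}+\frac1\pi\arctan\Big(\s\Big)\Big\},
    \qquad \s:=\sqrt{\frac{a_k}{h\gamma_k}}\,(q-k).
\end{align}
We write $\nabla$ for derivatives in $p$, and a prime for derivatives in $q$. Then
\begin{align}
    \label{Eq:Sigma'}
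    \Sigma'(q;p)=\sum_{k\in\KK}\frac{\sqrt h}{a_k(q-k)^2+h\gamma_k}.
\end{align}
For $p$ in a compact set, $\Sigma$, $\nabla\Sigma$ and $\nabla^2\Sigma$ are bounded uniformly in $q$ and $n$. Outside any neighbourhood of $\KK$, $\Sigma$ converges uniformly, together with $\nabla\Sigma$, to the step function on $[-K,K]$ with jumps $\ell_k$ and mean zero. That is,
\begin{align}
    \label{Eq:Steps}
    \Sigma\to\Psi_j-\Psi_{j+1},\qquad\nabla\Sigma\to\nabla(\Psi_j-\Psi_{j+1})\qquad\mbox{on }(j,j+1).
\end{align}
For $t\leq T$, let $p_t:=(a,\gamma)(t,\bar z_t)$.

\begin{proposition}
\label{Prop:Profile}
We have $Y_0=o(1)$. For every compact set $I\subset(-K,K)$, almost surely,
\begin{align}
    \label{Eq:Profile}
    |\bar x_t-h\Sigma(Y_t;p_t)|\leq o(h)\,\Xi_t\qquad\mbox{whenever }t\leq T\mbox{ and }Y_t\in I.
\end{align}
\end{proposition}

The proof uses a barrier, which we now construct. Fix a small $\delta>0$ and put $t_\delta:=T_1-\delta$. Extend $p_t=(a_t,\gamma_t)$ to $[0,T_2]$ by setting $a_t:=a(t,\bar z_t)$ and
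\begin{align*}
    \gamma_t:=\begin{cases}\gamma(t,\bar z_t),&t\leq t_\delta,\\ \theta\big((t-T_1-\delta)/\delta\big)\,\gamma_{t_\delta},&t>t_\delta.\end{cases}
\end{align*}
Then $|\dot a|\leq C$, $|\dot p|\leq C_\delta$ and $\diff\langle p\rangle_t\leq C_\delta\epsilon\diff t$. Each entry of $\gamma_t$ is at least $c|\gamma_t|$, and $|\gamma_t|\leq C\delta^{-2/3}$. Recall that $\kappa(T_1+\delta)>0$. For large $n$, the quantity $\se_t:=\kappa(t)+h|\gamma_t|$ therefore satisfies
\begin{align}
    \label{Eq:e}
    \se_t\geq ch\quad\mbox{on }[0,T_2],\qquad\se_t\geq c\big(\kappa(t)+h\delta^{-2/3}\big)\quad\mbox{on }[t_\delta,T_2].
\end{align}

On $[0,t_\delta]$ the process $p$ stays in a compact subset of the open orthant. So there is $M_\delta\geq1$, independent of $n$, such that $|\nabla\Sigma\cdot\dot p_t|\leq M_\delta\sum_k\gamma_{t,k}$ on that interval. For $k\in\KK$, let $w_k^0(q):=(1-|q-k|)^+$. Choose smooth functions $w_k$ on $[-K,K]$, equal to $w_k^0$ at the integers, and a neighbourhood $\mathcal O$ of $\KK$, such that
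\begin{align}
    \label{Eq:Weights}
    |w_k-w_k^0|\leq\delta V_*,\qquad w_k'\geq(w_k^0)'-\delta\mbox{ a.e.},\qquad w_k'\geq M_\delta\mbox{ on }\mathcal O.
\end{align}
To obtain them, raise the slope of $w_k^0$ on a very small neighbourhood of each point of $\KK$. Then lower it slightly on the rest of each unit interval, so that its integral over that interval is unchanged.

For $|q|<K$, define
\begin{align*}
    v(q;p,\kappa)&:=\sum_ka_kV_k(q)+\kappa V_*(q)+h\sum_k\gamma_kw_k(q),
    \\
    \chi(q;p,\kappa)&:=\int_{-K}^K\Big(\Ind{\{q'<q\}}-\frac{K-q'}{2K}\Big)\frac{\epsilon\diff q'}{v(q';p,\kappa)},
    \qquad\Lg(q):=1+\log\frac K{K-|q|}.
\end{align*}

\begin{lemma}
\label{Lemma:chi}
Let $\delta$ be small and $n$ large, and evaluate all functions at $(p_t,\kappa(t))$, with $t\leq T_2$. Then $\chi$ is an increasing diffeomorphism from $(-K,K)$ onto $\RR$, and
\begin{gather}
    \nonumber
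    0<v\leq CV_*,\qquad|v'|\leq C,\qquad|\nabla v|\leq Cv,
    \\
    \label{Eq:chi-bounds}
    |\nabla\chi|+|\nabla^2\chi|\leq C\epsilon\big(\se_t^{-1/2}+\Lg\big),
    \qquad
    |\partial_\kappa\chi|\leq C\epsilon\big(\se_t^{-3/2}+\Lg\big).
\end{gather}
For $t\leq t_\delta$,
\begin{align}
    \label{Eq:chi-Sigma}
    |\chi-h\Sigma|+|\nabla\chi-h\nabla\Sigma|\leq o(h)+C_\delta\epsilon\Lg.
\end{align}
\end{lemma}

\begin{proof}
The function $V$ is comparable to $\sd^2V_*$, and $\sum_kw_k^0$ is comparable to $V_*$. Also $\min_ka_{t,k}+\kappa(t)\geq c$ and $\sd\leq1$. By \eqref{Eq:Weights}, for small $\delta$,
\begin{align}
    \label{Eq:v-lower}
    v\geq cV_*(\sd^2+\se_t).
\end{align}
Together with \eqref{Eq:e}, this gives the bounds on $v$. Since $\chi'=\epsilon/v$ and $v\leq CV_*$, the map $\chi$ is an increasing diffeomorphism onto $\RR$.

Split the integral defining $\chi$, or one of its derivatives in the parameters, at $|q'|=K-1/2$. On the outer part $v\geq cV_*$, and the integral of the absolute value of the kernel against $1/V_*$ is at most $C\Lg(q)$. On the inner part, use \eqref{Eq:v-lower} and $\int(\sd^2+\se)^{-j}\leq C\se^{1/2-j}$ for $j=1,2$. This proves \eqref{Eq:chi-bounds}.

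For $t\leq t_\delta$ we have $\kappa=0$. On $|q'-k|\leq1/2$, substitute $q'=k+\sqrt h\,s$, so that $h^{-1}\epsilon\diff q'/v=\diff s/(v/h)$. We have $v/h\to a_ks^2+\gamma_k$, together with the gradient in $p$, locally uniformly in $s$ and uniformly in $p$. The integrands are dominated by $C_\delta/(1+s^2)$. The limiting integral is the $k$-th term of \eqref{Eq:Sigma}, which proves \eqref{Eq:chi-Sigma}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{Prop:Profile}]
\emph{Step 1: a shift.} Define the deterministic function
\begin{align*}
    \omega(t):=h\delta^{1/3}+h\delta^{-2/3}\Ind{[t_\delta,T_1+2\delta]}(t)+\epsilon\,\dot\kappa(t)\big(\kappa(t)+h\delta^{-2/3}\big)^{-3/2}.
\end{align*}
Since $\dot\kappa\geq0$ and $\epsilon=h^{3/2}$, we have $\int_0^{T_3}\omega\leq Ch\delta^{1/3}$. For a large constant $C_0$, independent of $\delta$, put
\begin{align*}
    \tilde x_t:=\bar x_t-C_0\int_t^{T_3}\omega(s)\diff s-C_0\,\epsilon\,e^{(2K+1)(T_3-t)}\,\Xi_t.
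\end{align*}
By Lemma \ref{Lemma:Averages}, $\tilde x$ is orthogonal to $p$, and
\begin{align}
    \label{Eq:Shift}
    \dot{\tilde x}_t\geq b(t,\bar z_t,Y_t)+C_0\omega(t)+\epsilon\,\Xi_t,
    \qquad
    \diff\langle\tilde x\rangle_t=\big(2\epsilon+O(\epsilon^3)\big)\diff t.
\end{align}

\emph{Step 2: the barrier on $[0,T_2]$.} Let $U(\cdot\,;p,\kappa)$ be the inverse of $\chi(\cdot\,;p,\kappa)$, and put $\uY_t:=U(\tilde x_t;p_t,\kappa(t))$. We claim that, for large $n$,
\begin{align}
    \label{Eq:Sub}
    \dot{\uY}_t\geq\big(h\delta^{1/3}-C|Y_t-\uY_t|\big)U_x-\epsilon^{3/4},\qquad 0\leq U_x\leq C/\epsilon.
\end{align}
Below, functions of $q$ are evaluated at $q=\uY_t$. Implicit differentiation gives $U_x=v/\epsilon$, $\epsilon U_{xx}=v'U_x$, $\nabla U=-U_x\nabla\chi$, $\partial_\kappa U=-U_x\partial_\kappa\chi$, and
\begin{align*}
    |\nabla^2U|\leq\Big(|\nabla^2\chi|+2|\nabla\chi|\frac{|\nabla v|}v+\frac{|v'|}\epsilon|\nabla\chi|^2\Big)U_x\leq\frac C\epsilon\big(h^2+\epsilon^2\Lg^2\big)U_x.
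\end{align*}
Also $v'=-b(t,\bar z_t,q)+h\sum_k\gamma_kw_k'$. Thus It\^o's formula and \eqref{Eq:Shift} yield
\begin{align}
    \label{Eq:Ito}
    \dot{\uY}_t\geq U_x\big\{C_0\omega+\epsilon\,\Xi+R-C|Y-\uY|-C_\delta(h^2+\epsilon^2\Lg^2)\big\},
\end{align}
where
\begin{align*}
    R:=h\sum_k\gamma_kw_k'-\nabla\chi\cdot\dot p-\dot\kappa\,\partial_\kappa\chi.
\end{align*}
We show, in three cases, that
\begin{align}
    \label{Eq:Residual}
    R\geq-C\omega-o(h)-C_\delta\epsilon\Lg-\epsilon\,\Xi.
\end{align}
\begin{itemize}
    \item Let $t\leq t_\delta$ and $q\in\mathcal O$. Then $\dot\kappa=0$ and $\sum_k\gamma_kw_k'\geq\nabla\Sigma\cdot\dot p$, by the choice of $M_\delta$. Now apply \eqref{Eq:chi-Sigma}.

    \item Let $t\leq t_\delta$ and $q\in(j,j+1)\setminus\mathcal O$. By the definition of $\gamma$ in \eqref{Eq:Geometry} and by Lemma \ref{Lemma:Averages}, the drift of $\Psi(t,\bar z_t)$ differs from $-\gamma_t$ by at most $C_\delta\epsilon\,\Xi$. Viewing $\Psi$ as a function of $p$, this drift also differs from $\nabla\Psi\cdot\dot p$ by at most $C_\delta\epsilon$. By \eqref{Eq:Steps},
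    \begin{align*}
        \nabla\Sigma\cdot\dot p\leq\gamma_{j+1}-\gamma_j+o(1)+C_\delta\epsilon\,\Xi.
    \end{align*}
    On the other hand, \eqref{Eq:Weights} gives $\sum_k\gamma_kw_k'\geq\gamma_{j+1}-\gamma_j-C\delta^{1/3}$. Apply \eqref{Eq:chi-Sigma}, noting that $C_\delta h\leq1$ for large $n$.

    \item Let $t>t_\delta$. Since $w_k'\geq-2$, the first term of $R$ is at least $-Ch\delta^{-2/3}$, and it vanishes after $T_1+2\delta$. By \eqref{Eq:e} and \eqref{Eq:chi-bounds}, the terms containing $\dot a$ and $\dot\kappa$ are bounded by $C\omega+C\epsilon\Lg$. Finally, $\dot\gamma$ vanishes unless $t\geq T_1+\delta$. In that case $\se_t\geq\kappa(T_1+\delta)$, so the corresponding term is bounded by $C_\delta\epsilon\Lg$.
\end{itemize}
This proves \eqref{Eq:Residual}. To deal with the logarithms, observe that
\begin{align*}
    \epsilon\Lg^2\,U_x\leq C\epsilon(\log\epsilon)^2(1+U_x).
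\end{align*}
This is clear if $K-|q|\geq\epsilon$, and otherwise it follows from $\epsilon U_x\leq C(K-|q|)$. Taking $C_0$ large in \eqref{Eq:Ito}, we obtain \eqref{Eq:Sub}.

\emph{Step 3: the barrier on $[T_2,T_3]$.} Here $b=\kappa_0q$ on $[-K,K]$. Let $u$ solve $\partial_tu+\kappa_0uu_x+\epsilon u_{xx}=0$ with $u(T_3,\cdot)=G$. Let $\mathcal G$ be the primitive of $G$ that equals $K|x|$ for large $|x|$, and put $E:=\exp(\kappa_0\mathcal G/2\epsilon)$. The Cole--Hopf formula reads
\begin{align*}
    u(t,\cdot)=\frac{P_{T_3-t}(GE)}{P_{T_3-t}E},\qquad P_s:=e^{s\epsilon\partial_x^2}.
\end{align*}
It gives $|u_x|\leq C/\epsilon$ and $|u_{xx}|\leq C/\epsilon^2$, and the maximum principle gives $u_x\geq0$. By \eqref{Eq:Shift}, the process $\uY_t:=u(t,\tilde x_t)$ satisfies \eqref{Eq:Sub} on $[T_2,T_3]$, with $u_x$ in place of $U_x$.

The two barriers match at $T_2$. Indeed, let $\sigma:=\kappa_0K/2\epsilon$. The functions $E-2\cosh(\sigma x)$ and $GE-2K\sinh(\sigma x)$ are bounded by $Ce^{\kappa_0^2K^2/8\epsilon}$, whereas $P_1$ multiplies $\cosh(\sigma x)$ and $\sinh(\sigma x)$ by $e^{\kappa_0^2K^2/4\epsilon}$. Hence
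\begin{align}
    \label{Eq:Matching}
    \sup_x|u(T_2,x)-K\tanh(\sigma x)|\leq Ce^{-c/\epsilon}.
\end{align}
At time $T_2$ we have $a=\gamma=0$ and $v=\kappa_0V_*$, so that $U(x)=K\tanh(\sigma x)$.

\emph{Step 4: comparison.} On $[T_2,T_3]$, put $\Delta_t:=\uY_t-Y_t-\epsilon^{3/4}(T_3-t)$. Since $G$ is non-decreasing, $\Delta_{T_3}\leq0$. Since $\epsilon^{3/4}=o(h)$, inequality \eqref{Eq:Sub} gives $\dot\Delta\geq-C\Delta/\epsilon$ on $\{\Delta>0\}$. By Tanaka's formula, $e^{Ct/\epsilon}\Delta_t^+$ is a bounded submartingale with terminal value zero, so it vanishes.

We repeat the argument on $[0,T_2]$ with $\Delta_t:=\uY_t-Y_t-\epsilon^{3/4}(T_3+1-t)$, which is non-positive at $T_2$ by \eqref{Eq:Matching}. The result is
\begin{align}
    \label{Eq:Lower}
    Y_t\geq U(\tilde x_t;p_t,0)-C\epsilon^{3/4},\qquad t\leq T.
\end{align}
If $Y_t\in I$, this means that $\tilde x_t\leq\chi(Y_t+C\epsilon^{3/4};p_t,0)$. By \eqref{Eq:chi-Sigma} and $\Sigma'\leq Ch^{-1/2}$,
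\begin{align*}
    \bar x_t\leq h\Sigma(Y_t;p_t)+\big(C\delta^{1/3}+o(1)\big)h\,\Xi_t.
\end{align*}
The pair $(-\bar x,-Y)$ satisfies the same hypotheses, with the data reflected by $q\mapsto-q$ and $k\mapsto-k$. This gives the corresponding lower bound. Since $\delta$ is arbitrary, \eqref{Eq:Profile} follows.

At time zero, $\tilde x_0\geq-Ch\delta^{1/3}$. For fixed $q\in(-1,0)$, $h^{-1}\chi(q;p_0,0)$ converges to $\Psi_{-1}-\Psi_0=-T_1^{1/3}/\kappa_0$. For small $\delta$, \eqref{Eq:Lower} thus gives $Y_0\geq q-o(1)$. Letting $q\uparrow0$ and reflecting, we get $Y_0=o(1)$.
\end{proof}

\subsection{Identification of the intensity}

Proposition \ref{Prop:Profile} locates $Y$, but the rate of its jumps depends on its volatility. We now recover the volatility from \eqref{Eq:Profile}. Define the \emph{speed density}
\begin{align*}
    \mathfrak s(q;p):=\frac{(h\Sigma'(q;p))^2}{2\epsilon}.
\end{align*}
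By \eqref{Eq:Sigma'}, for $p$ in a compact set, $\mathfrak s$, $\nabla\mathfrak s$ and $\nabla^2\mathfrak s$ are bounded by $C\epsilon(\sd^2+h)^{-2}$. Since $\int_\RR(as^2+\gamma)^{-2}\diff s=\pi/(2a^{1/2}\gamma^{3/2})$, we also have
\begin{align}
    \label{Eq:Speed-limit}
    \mathfrak s(q;p)\diff q\longrightarrow\sum_{k\in\KK}\frac{\ell_k}{4\gamma_k}\,\delta_k
\end{align}
weakly, uniformly in such $p$. Write $\diff Y_t=Z_t\cdot\diff\mathbf W_t$, where $\mathbf W$ collects all the Brownian motions.

\begin{lemma}
\label{Lemma:Speed}
For every $\zeta\in\mathrm C_c^\infty((-K,K);[0,1])$,
\begin{align*}
    \EE\int_0^\tau\zeta(Y_t)^2\,\big|1-\mathfrak s(Y_t;p_t)|Z_t|^2\big|\diff t\longrightarrow0.
\end{align*}
\end{lemma}

\begin{proof}
Constants may now depend on $\zeta$. On $[0,\tau]$ the process $\Xi$ is bounded. By \eqref{Eq:Profile}, $|\bar x_t|\leq Ch$ whenever $Y_t$ is in the support of $\zeta$. Put $b_t:=b(t,\bar z_t,Y_t)$. We first prove that
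\begin{align}
    \label{Eq:Small-drift}
    \EE\int_0^\tau\zeta(Y_t)|b_t|\diff t\leq C\sqrt h.
\end{align}
Since $\EE\langle Y\rangle_T\leq K^2$, the estimate \eqref{Eq:Occupation} applies to both $Y$ and $(b_t)$. The function $\varphi(s):=s(s^2+h)^{-1/2}$ satisfies $|\varphi'|\leq h^{-1/2}$ and $\int(\varphi'^2+|\varphi''|)\leq Ch^{-1/2}$. Hence $\Gamma_t:=\zeta(Y_t)\varphi(b_t)$ satisfies
\begin{align*}
    \EE\langle\Gamma\rangle_T+\EE\int_0^T|\dot\Gamma_t|\diff t\leq Ch^{-1/2}.
\end{align*}
Both $\Gamma$ and $\dot\Gamma$ vanish when $Y$ is outside the support of $\zeta$. Integration by parts in $\bar x\Gamma$ gives
\begin{align*}
    \EE\int_0^\tau\Gamma_t\dot{\bar x}_t\diff t\leq Ch+Ch\cdot h^{-1/2}+C\sqrt\epsilon\,h^{-1/4}\leq C\sqrt h.
\end{align*}
Now \eqref{Eq:Small-drift} follows from \eqref{Eq:Averages} and from $s\varphi(s)\geq|s|-\sqrt h$.

Next, let $D_t:=\zeta(Y_t)(\bar x_t-h\Sigma(Y_t;p_t))$, so that $|D|\leq o(h)$ on $[0,\tau]$. We have
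\begin{align*}
    h|\Sigma'|+h|\nabla\Sigma'|\leq C\sqrt h,\qquad h|\Sigma''|\leq C\epsilon(\sd^2+h)^{-3/2}.
\end{align*}
By It\^o's formula, on $[0,\tau]$,
\begin{align*}
    |\dot D|\leq\zeta(Y)|b|+C\epsilon\big(\sd(Y)^2+h\big)^{-3/2}|Z|^2+C\big(h+\sqrt\epsilon\,|Z|+\sqrt h\,|Z|^2\big).
\end{align*}
Using \eqref{Eq:Small-drift} and \eqref{Eq:Occupation}, we get $\EE\int_0^\tau|\dot D_t|\diff t\leq C\sqrt h$. Consequently,
\begin{align*}
    \EE\langle D\rangle_\tau=\EE[D_\tau^2-D_0^2]-2\,\EE\int_0^\tau D_t\dot D_t\diff t=o(h^{3/2})=o(\epsilon).
\end{align*}

The martingale part of $\bar x$ is $\sqrt{2\epsilon}\,\mathbf e\cdot\mathbf W$, for a unit vector $\mathbf e$. The martingale part of $D$ is the integral of $\zeta(Y)(\sqrt{2\epsilon}\,\mathbf e-h\Sigma'Z)$ against $\mathbf W$, plus terms whose expected quadratic variation on $[0,\tau]$ is $O(h^2)=o(\epsilon)$. Dividing by $2\epsilon$, we obtain
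\begin{align*}
    \EE\int_0^\tau\zeta(Y_t)^2\big(1-\sqrt{\mathfrak s}\,|Z_t|\big)^2\diff t\longrightarrow0.
\end{align*}
The Cauchy--Schwarz inequality completes the proof.
\end{proof}

For $k\in\KK$, fix $\zeta_k\in\mathrm C_c^\infty((k-\frac12,k+\frac12);[0,1])$ with $\zeta_k(k)=1$.

\begin{proposition}
\label{Prop:Martingale}
We have $\EE\int_0^T\operatorname{dist}(Y_t,\ZZ)\diff t\to0$. For each $k\in\KK$ there are $\FF$-martingales $M^k$, depending on $n$, such that
\begin{align}
    \label{Eq:Martingale}
    \EE\sup_{t\leq T}\Big|\,|Y_t-k|-\int_0^t\lambda(s,\bar\mu_s,\bar\rho_s,k)\,\zeta_k(Y_s)^2\diff s-M_t^k\Big|\longrightarrow0.
\end{align}
\end{proposition}

\begin{proof}
If the support of $\zeta$ contains no integer, then $\zeta^2\mathfrak s\leq C\epsilon$, and Lemma \ref{Lemma:Speed} gives $\EE\int_0^\tau\zeta(Y_t)^2\diff t\to0$. Since $\PP[\tau<T]\to0$, the first claim follows.

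For the second claim, define
\begin{align*}
    \Phi(q;p):=\frac{4\gamma_k}{\ell_k}\int_\RR|q-q'|\,\zeta_k(q')^2\,\mathfrak s(q';p)\diff q'.
\end{align*}
Let $|q|\leq K$ and let $p$ range over a compact subset of the open orthant. Then $\Phi'$, $\nabla\Phi'$ and $\nabla^2\Phi$ are bounded, and $\Phi\to|q-k|$ uniformly, by \eqref{Eq:Speed-limit}. The limit does not depend on $p$, so the bound on $\nabla^2\Phi$ implies that $\nabla\Phi\to0$ uniformly. Therefore, in It\^o's formula for $\Phi(Y_t;p_t)$, all terms that involve $\diff p$, $\diff\langle p\rangle$ or $\diff\langle p,Y\rangle$ tend to zero uniformly in time, in $L^1$.

The remaining terms are $\int\Phi'\diff Y$ and
\begin{align*}
    \frac12\int\Phi''\diff\langle Y\rangle=\int\frac{4\gamma_k}{\ell_k}\,\zeta_k(Y)^2\,\mathfrak s\,|Z|^2\diff t.
\end{align*}
On $[0,\tau]$ we have $\hat\varsigma=1$, so \eqref{Eq:gamma} gives $4\gamma_k/\ell_k=\lambda(t,\bar\mu_t,\bar\rho_t,k)$. Lemma \ref{Lemma:Speed} now proves \eqref{Eq:Martingale} up to time $\tau$, with $M_t^k:=|Y_0-k|+\int_0^{t\wedge\tau}\Phi'\diff Y$. These martingales are bounded in $L^2$, so the event $\{\tau<T\}$ does not contribute in the limit.
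\end{proof}

\section{Convergence to the Mean-Field Game}
\label{Sec:Limit}

We now return to the game of Definition \ref{Def:MFE}. A superscript $n$ indicates the number of players.

\begin{theorem}
\label{Thm:Main}
Let $T>0$, $K\geq1$ and $\nu_0\in\Pp_2(\RR^d)$, and let $(\lambda,f,g)$ satisfy Assumptions \ref{Assumptions}. With the smooth functions $L$ and $G$ of Section \ref{Sec:Game}, which do not depend on $n$, the following hold.

\smallskip
\noindent\textbf{(a) The finite game.} For every $n\geq2$, the game \eqref{Eq:Dynamics}--\eqref{Eq:Cost} has a unique open-loop Nash equilibrium.

\smallskip
\noindent\textbf{(b) Emergence of the common noise.} The laws of the equilibrium processes $(\bar\mu^n,\bar\rho^n,\bar S^n)$, restricted to $[0,T]$, are tight in
\begin{align*}
    \mathrm C([0,T];\Pp_1(\RR^d))\times\mathrm C([0,T];\RR)\times L^2([0,T]).
\end{align*}
Every limit point is the law of $(\mu,\rho,S)$ in a MFE of the game \eqref{Eq:MFG-cost}. In particular, $S$ is the sum of the marks of a point process with the intensity kernel \eqref{Eq:Kernel}.
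\end{theorem}

\begin{remark}
The theorem includes the existence of a MFE. If the law of $(\mu,\rho,S)$ is the same in every MFE, then the whole sequence converges.
\end{remark}

\begin{proof}
Part (a) is Proposition \ref{Prop:Nash}. For part (b), the treatment of the representative player follows the compactness method of \cite{Lacker} and \cite{Fischer}.

\emph{Tightness.} Let $\mathbf m^n$ be the empirical measure of the paths $(X^i,W^i)$ on $[0,T]$. Let $i_n$ be uniform on $\{1,\dots,n\}$ and independent of everything else. Since the controls are bounded, the pairs $(X^{i_n},W^{i_n})$ are tight and have bounded second moments. Hence $\mathbf m^n$ is tight in $\Pp_1(\mathrm C([0,T];\RR^{2d}))$. The martingales $Y^n$ are tight in $L^2([0,T])$. By Lemma \ref{Lemma:Averages}, $\bar S^n-Y^n$ and $\bar\rho^n-\int_0^\cdot Y_s^n\diff s$ tend to zero uniformly, in probability. This proves the tightness.

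Along a subsequence, let $(X,W,\mathbf m,S)$ be the limit in law of $(X^{i_n},W^{i_n},\mathbf m^n,Y^n)$. We take $S$ c\`adl\`ag, with $S_T=S_{T-}$. Put $\rho=\int_0^\cdot S_s\diff s$, and let $\mu_t$ be the law of the first component at time $t$ under $\mathbf m$. Let $\mathbf m_t$ be the image of $\mathbf m$ when the paths are stopped at $t$. We define $\FF^0$ as the filtration generated by $(\mathbf m_t,\rho_t)$, and $\FF$ as the one generated by $(X_t,W_t,\mathbf m_t,\rho_t)$, both completed and made right-continuous. Then $S$ is $\FF^0$-adapted.

\emph{The common noise.} By Proposition \ref{Prop:Martingale}, $S$ takes its values in $\{-K,\dots,K\}$. From \eqref{Eq:Martingale} with $k=0$ and from $Y^n_0=o(1)$, we get $\EE|S_t|\leq Ct$, so $S_0=0$.

Let $\Upsilon$ be a bounded continuous function of $(X,W,\mathbf m,\rho)$ stopped at a time $s$. Its counterpart in the $n$-player game is measurable with respect to $i_n$ and the information at time $s$. Test the martingale property of $Y^n$ and $M^k$ between two times larger than $s$ against it, and integrate in both times against bounded functions. The resulting identities pass to the limit, by \eqref{Eq:Martingale}. By right-continuity, $S$ and
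\begin{align*}
    |S_t-k|-\int_0^t\lambda(s,\mu_s,\rho_s,k)\Ind{\{S_s=k\}}\diff s,\qquad k\in\KK,
\end{align*}
are $\FF$-martingales. The functions $1$, $q$ and $|q-k|$, $k\in\KK$, span all functions on $\{-K,\dots,K\}$. Hence, for any such function $F$,
\begin{align*}
    F(S_t)-\frac12\int_0^t\lambda(s,\mu_s,\rho_s,S_s)\Ind{\{|S_s|<K\}}\big(F(S_s+1)-2F(S_s)+F(S_s-1)\big)\diff s
\end{align*}
is an $\FF$-martingale. Take $F=\Ind{\{j\}}$ and integrate $\Ind{\{S_{t-}=k\}}$ against this martingale, where $k\neq j$. This shows that the jumps from $k$ to $j$ have intensity $\frac12\lambda(t,\mu_t,\rho_t,k)\Ind{\{S_{t-}=k\}}$ if $k\in\KK$ and $|j-k|=1$, and that they do not occur otherwise. So the jump measure $\eta$ of $S$ satisfies \eqref{Eq:Kernel}.

\emph{Admissibility and consistency.} By the choice of $i_n$, the conditional law of $(X,W)$ given $\Ff_T^0$ is $\mathbf m$. This gives $\mu_t=\operatorname{Law}(X_t\mid\Ff_T^0)$.

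Let $F_1$ be a bounded continuous function of a path stopped at $s$. Let $F_2$ be a bounded continuous function of the Brownian increments after $s$, with mean zero. The variables $F_1(X^i,W^i)F_2(W^i)$, $1\leq i\leq n$, are orthogonal, so $\mathbf m(F_1F_2)=0$ almost surely. Therefore the increments of $W$ after $s$ are Brownian and independent of $\Ff_s\vee\Ff_T^0$. Also $\mu_0=\nu_0$, by the law of large numbers. This proves condition (3) of Definition \ref{Def:Set-up}.

The conditional law of the stopped pair $(X,W)$ given $\Ff^0_T$ is $\mathbf m_t$, which is $\Ff_t^0$-measurable. Hence $\EE[\xi^0\mid\Ff_t]=\EE[\xi^0\mid\Ff_t^0]$ for every bounded $\Ff_T^0$-measurable $\xi^0$. Let $\xi^1$ be a bounded function of $(X_0,W_{\cdot\wedge t})$, and let $\xi^2$ be a bounded function of the later increments of $W$. Then
\begin{align*}
    \EE[\xi^0\xi^1\xi^2\mid\Ff_t]=\xi^1\,\EE[\xi^2]\,\EE[\xi^0\mid\Ff_t^0].
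\end{align*}
Condition (4) follows by a monotone class argument.

\emph{Optimality.} The paths of $X-\sqrt2W$ are uniformly Lipschitz, so $X_t=X_0+\int_0^t\alpha_s\diff s+\sqrt2W_t$ with $\alpha$ bounded and $\FF$-progressive. Integrate \eqref{Eq:FOC-alpha} for player $i_n$ over $[s,t]$, and test it against $\Upsilon$. Leaving this player out of the averages has no effect in the limit, so (C2) gives
\begin{align*}
    \EE\Big[\Upsilon\int_s^t\Big\{\alpha_{t'}+\Diff g(\mu_T,\rho_T,X_T)+\int_{t'}^T\Diff f(s',\mu_{s'},\rho_{s'},S_{s'},X_{s'})\diff s'\Big\}\diff t'\Big]=0.
\end{align*}
The processes $\Upsilon\Ind{(s,t]}$ span a dense subspace of the square-integrable progressive processes. Thus the G\^ateaux derivative of $J$ vanishes at $\alpha$. Since $J$ is convex, $\alpha$ is optimal.
\end{proof}

\begin{remark}
Three features of the construction are used in an essential way. First, the function $V$ vanishes exactly at the integers, and we have no result for perturbations of the data that destroy this balance. Second, the number $K$ is finite, because the staircase is generated by a positive and strictly concave sequence $\Psi$, and no such sequence exists on $\ZZ$. Third, the equilibria are open-loop. With feedback strategies a single player could influence the shocks, and we do not treat that case.
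\end{remark}

\section{Examples and applications}
\label{Sec:Examples}

We first isolate the noise, in a game where the whole sequence of equilibria converges. We then recover dynamics in which the common noise moves the states, as in \cite{HR}.

\subsection{A Poisson process produced by a smooth game}

Let $f=g=0$, and suppose that $\lambda$ does not depend on $\nu$. The coordinate $X^i$ then plays no role. What remains is a game in $\RR^{2K+1}$ in which each player controls its drift and minimizes
\begin{align}
    \label{Eq:Bare}
    \EE\Big[\int_0^{T_3}L(t,\bar z_t^{-i},\beta_t^i)\diff t-\rho_{T_3}^iG(\bar x_{T_3}^{-i})\Big].
\end{align}
All its data are smooth, and the players interact only through their mean state.

\begin{corollary}
\label{Cor:Poisson}
Let $\lambda=\lambda(t,\rho,k)$ satisfy \textup{(C1)}, and put $B^n:=n^{-1/2}\sum_i\widetilde W^i$. In the unique open-loop Nash equilibrium of \eqref{Eq:Bare}, the pair $(\bar S^n,B^n)$ converges in law, in $L^2([0,T])\times\mathrm C([0,T];\RR^{2K+1})$, to $(S,B)$. Here $S$ is the sum of the marks of the point process with kernel \eqref{Eq:Kernel}, and $B$ is a Brownian motion independent of $S$.
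\end{corollary}

\begin{proof}
Include $B^n$ among the variables in the proof of Theorem \ref{Thm:Main}. In any limit, $B$ is a Brownian motion for a filtration $\FF$ in which $\eta$ has the kernel \eqref{Eq:Kernel}. This kernel is now a function of the past of $\eta$ alone. By \cite{Jacod}, it determines the law of $\eta$, and each bounded function of $\eta$ is a constant plus a compensated integral with respect to $\eta$. Each bounded function of $B$ is a constant plus an integral with respect to $B$. The two integrals are orthogonal $\FF$-martingales, which proves the independence.
\end{proof}

For constant $\lambda$, the limit is a compound Poisson process stopped at $\pm K$, so its first $K$ jump times are those of a Poisson process. For $\lambda=\lambda_0+\lambda_1k^2$ with $\lambda_0,\lambda_1>0$, the noise is self-exciting: each shock that moves the regime away from zero raises the rate. The independence of $S$ and $B$ shows that the shocks cannot be read off the Gaussian fluctuations of the aggregate noise.

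The limit is not a mixture of deterministic equilibria of the Mean-Field Game associated with \eqref{Eq:Bare}. In a deterministic equilibrium the forecast $G(\bar x_{T_3})$ is constant in time, so $\bar\rho$ is linear. The limit $\rho$ has a corner at every shock.

\subsection{Common jumps in the state}
\label{Sec:Jumps}

Let $\mathsf j\in\RR^d$, and consider the Mean-Field Game with dynamics
\begin{align*}
    \diff\widetilde X_t=\alpha_t\diff t+\sqrt2\diff W_t+\int_{\mathbf R}r\,\mathsf j\,\eta(\mathrm dt,\mathrm dr),
    \qquad\widetilde\mu_t=\operatorname{Law}(\widetilde X_t\mid\Ff_T^0).
\end{align*}
Here $\eta$ has the kernel $\widetilde\lambda(t,\widetilde\mu_{t-}(\widetilde\phi))Q(\mathrm dr)$ until $|S|=K$, with $\widetilde\lambda$ and $\widetilde\phi$ as in (C1). Since $Q$ is symmetric, it makes no difference whether $\eta$ is compensated. Let the running cost be $\frac12|\alpha|^2+\widetilde f(t,\widetilde\mu_t,\widetilde X_t)$, with $\widetilde f$ as in (C2). Let the terminal cost be $g(\widetilde\mu_T,\widetilde X_T)$, with $g$ as in (C2) and invariant under a common translation of its two arguments. For instance, $g$ may penalize the distance to the mean, as in models of systemic risk.

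Put $X:=\widetilde X-\mathsf jS$, and denote by $\nu^k$ the translate of $\nu$ by $k\mathsf j$. The game takes the form \eqref{Eq:MFG-cost}, with
\begin{align*}
    \lambda(t,\nu,\rho,k)&:=\widetilde\lambda\big(t,\nu^k(\widetilde\phi)\big),
    &
    f(t,\nu,\rho,k,x)&:=\widetilde f(t,\nu^k,x+k\mathsf j).
\end{align*}
Assumptions \ref{Assumptions} hold with $\phi=(\widetilde\phi(\cdot+k\mathsf j))_{k\in\KK}$. By Theorem \ref{Thm:Main}, the empirical measures of the continuous processes $X^i+\mathsf j\bar S^n$ are tight in $L^2([0,T];\Pp_1(\RR^d))$, and every limit point is an equilibrium flow $\widetilde\mu$ of the game with common jumps. The probability that the noise is stopped before time $T$ is at most the probability that a Poisson variable with mean $T\sup\widetilde\lambda$ is at least $K$.

\begin{thebibliography}{99}

\bibitem{BL} V.~Bally and E.~L\"ocherbach, \emph{Emergence of common noise: quantitative conditional propagation of chaos}, arXiv:2606.23433 (2026).

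\bibitem{BBS} J.~Berestycki, N.~Berestycki and J.~Schweinsberg, \emph{The genealogy of branching Brownian motion with absorption}, Ann. Probab. \textbf{41} (2013), 527--618.

\bibitem{BLL} C.~Bertucci, J.-M.~Lasry and P.-L.~Lions, \emph{Some remarks on mean field games}, Comm. Partial Differential Equations \textbf{44} (2019), 205--227.

\bibitem{BD} \'E.~Brunet and B.~Derrida, \emph{Shift in the velocity of a front due to a cutoff}, Phys. Rev. E \textbf{56} (1997), 2597--2604.

\bibitem{CDL} R.~Carmona, F.~Delarue and D.~Lacker, \emph{Mean field games with common noise}, Ann. Probab. \textbf{44} (2016), 3740--3803.

\bibitem{CS} D.~Cass and K.~Shell, \emph{Do sunspots matter?}, J. Political Economy \textbf{91} (1983), 193--227.

\bibitem{CDFP} A.~Cecchin, P.~Dai Pra, M.~Fischer and G.~Pelino, \emph{On the convergence problem in mean field games: a two state model without uniqueness}, SIAM J. Control Optim. \textbf{57} (2019), 2443--2466.

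\bibitem{Delarue} F.~Delarue, \emph{On the existence and uniqueness of solutions to FBSDEs in a non-degenerate case}, Stochastic Process. Appl. \textbf{99} (2002), 209--286.

\bibitem{DF} F.~Delarue and R.~Foguen Tchuendom, \emph{Selection of equilibria in a linear quadratic mean-field game}, Stochastic Process. Appl. \textbf{130} (2020), 1000--1040.

\bibitem{ELL} X.~Erny, E.~L\"ocherbach and D.~Loukianova, \emph{Conditional propagation of chaos for mean field systems of interacting neurons}, Electron. J. Probab. \textbf{26} (2021).

\bibitem{Fischer} M.~Fischer, \emph{On the connection between symmetric $N$-player games and mean field games}, Ann. Appl. Probab. \textbf{27} (2017), 757--810.

\bibitem{HR} D.~Hern\'andez-Hern\'andez and J.~H.~Ricalde-Guerrero, \emph{Mean-Field Games with common Poissonian noise: a maximum principle approach}, arXiv preprint (2024).

\bibitem{HR2} D.~Hern\'andez-Hern\'andez and J.~H.~Ricalde-Guerrero, \emph{Conditional McKean--Vlasov differential equations with common Poissonian noise: propagation of chaos}, Stoch. Dyn. \textbf{25} (2025), 2550033.

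\bibitem{HMC} M.~Huang, R.~P.~Malham\'e and P.~E.~Caines, \emph{Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle}, Commun. Inf. Syst. \textbf{6} (2006), 221--251.

\bibitem{Jacod} J.~Jacod, \emph{Multivariate point processes: predictable projection, Radon--Nikodym derivatives, representation of martingales}, Z. Wahrsch. Verw. Gebiete \textbf{31} (1975), 235--253.

\bibitem{Lacker} D.~Lacker, \emph{A general characterization of the mean field limit for stochastic differential games}, Probab. Theory Related Fields \textbf{165} (2016), 581--648.

\bibitem{LL} J.-M.~Lasry and P.-L.~Lions, \emph{Mean field games}, Jpn. J. Math. \textbf{2} (2007), 229--260.

\bibitem{MZ} P.-A.~Meyer and W.~A.~Zheng, \emph{Tightness criteria for laws of semimartingales}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{20} (1984), 353--372.

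\bibitem{NS} B.~A.~Neumann and F.~T.~Seifried, \emph{Finite state mean field games with common shocks}, arXiv:2404.08316 (2024).

\bibitem{NST} M.~Nutz, J.~San Martin and X.~Tan, \emph{Convergence to the mean field game limit: a case study}, Ann. Appl. Probab. \textbf{30} (2020), 259--286.

\bibitem{Stone} C.~Stone, \emph{Limit theorems for random walks, birth and death processes, and diffusion processes}, Illinois J. Math. \textbf{7} (1963), 638--660.

\bibitem{contagion} \emph{A mean-field model of default contagion: common jumps from independent shocks}, arXiv:2612.07323 (2026).

\end{thebibliography}

\end{document}
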